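# Realisability of Locally Consistent Relations: A Trichotomy for Context Sets and a Hierarchy of Monoids

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally consistent family of relations is $K$-realisable if its tuples can be given non-zero weights in the positive commutative monoid $K$ without destroying local consistency. For $K=\mathbb R_{\ge0}$, this asks which possibilistic no-signalling models come from probabilities. We attach to every finite context set a topological invariant, its loop number, and prove a trichotomy for weakly cancellative monoids, such as those of bags and distributions. Loop number $0$ means acyclicity, and then every family is realisable. At loop number $1$, realisability is equivalent to a cycle condition and is NL-complete. From loop number $2$ on, the cycle condition is insufficient, the fixed context set encodes arbitrary homogeneous linear systems, and realisability is P-complete. We also show that every rational polytope is affinely isomorphic to a face of a bipartite no-signalling polytope with two and three settings. Finally, we decide realisability over every positive commutative monoid in polynomial time, and prove that the realisability classes of monoids form a chain of order type $\omega+2$.

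## 1 Introduction

Data often comes as a collection of overlapping tables with no master table behind it. The least one can ask of such a collection is local consistency: two tables must agree on the attributes they share. For database relations, agreement means equal projections, and for bags it means equal counts. For the outcome distributions of a quantum experiment it means equal marginals, which is the no-signalling condition. All three cases are covered by $K$-relations, whose tuples carry weights from a positive commutative monoid $K$ (Atserias and Kolaitis 2025).

Forgetting the weights preserves local consistency. The *realisability problem* asks when this step can be undone. On an acyclic schema it always can, because there local consistency implies global consistency (Vorob'ev 1962; Beeri et al. 1983). In general it cannot (Abramsky 2013). Abramsky et al. (2016) showed that the supports realisable by probabilities correspond exactly to the non-empty faces of the no-signalling polytope. In their Question 6.4 they asked for a purely possibilistic description of these supports.

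Barlag et al. (2025) gave such a description when $K$ is cancellative and the contexts form a single cycle, called a *hole*. A family is then realisable exactly when every edge of an associated digraph lies on a directed cycle. They asked whether arbitrary context sets admit a similar characterisation, whether their decomposition into cycles extends, and how realisability groups the monoids. The following example shows what a second cycle can do.

**Example 1.** Consider this family over two triangles that share the variable $x$.

| Context | Assignments |
|---|---|
| $xy,\ yz,\ xu,\ uv$ | $00,\ 11,\ 22$ |
| $zx$ | $01,\ 12,\ 20$ |
| $vx$ | $01,\ 02,\ 10,\ 20$ |

The triangle on $x,y,z$ forces the three values of $x$ to have the same weight $a$. The triangle on $x,u,v$ forces the weight of $0$ to be the sum of the weights of $1$ and $2$. Either triangle alone can be given probabilities, but together they demand $a=a+a$. Abramsky et al. (2016) obtain the same equation on the complete graph with four vertices.

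It is tempting to conclude that two linked cycles always produce such arithmetic. This fails once contexts have three variables (Example 12), and locating the true boundary is our main task.

**Our Contributions.** We determine exactly how far the cycle criterion extends. The *loop number* $\beta(\mathcal C)$ of a context set $\mathcal C$ is the largest first Betti number of a connected, upward closed set of contexts. We call a family *recurrent* if it passes the cycle test along every closed walk of contexts. For bags and distributions, recurrence characterises realisability over $\mathcal C$ if and only if $\beta(\mathcal C)\le1$. Every other context set is universal: its families encode all homogeneous linear systems, over all monoids at once (Theorem 10). Among Bell scenarios with at least two parties and at least two settings per party, only the smallest has $\beta\le1$. Already for two and three settings, every rational polytope occurs as a face (Theorem 22).

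We also classify the monoids. A family is $K$-realisable exactly when its *height*, computed by repeated linear programming, is at most the *depth* of $K$ (Theorem 7). The resulting classes form a chain of order type $\omega+2$, and each universal context set separates all of them (Corollary 21). Table 1 gives a summary.

| $\beta(\mathcal C)$ | Monoid | Criterion | Complexity | Reference |
|---|---|---|---|---|
| $0$ | any | always realisable | trivial | Thm. 10(1) |
| $1$ | weakly cancellative | recurrence | NL-complete | Thm. 10(2) |
| $\ge2$ | no non-zero idempotent | height $\le$ depth | P-complete | Thm. 10(3) |
| any | any | height $\le$ depth | in P | Cor. 8 |

*Table 1: Realisability over a fixed context set $\mathcal C$ and a fixed monoid.*

Several ingredients have precedents. Recurrence is essentially condition (P2) of the weak Prague instances of Barto and Kozik (2016). Universality for linear programming is known for two-commodity flows (Itai 1978), three-way transportation polytopes (De Loera and Onn 2006), and local marginal polytopes of growing graphs (Průša and Werner 2015). As in those reductions, we break a system into equalities and sums. Here, however, the context set is fixed, and we identify all context sets for which universality holds.

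The absorption properties behind our notion of depth were defined by Hannula, Ismikhanov, and Virtema (2026) in their study of inclusion dependencies. Our computation of height resembles the zero-layer method for conditional probabilities (Coletti and Scozzafava 2002). Kharoof and Okay (2026) treat possibilistic models as presheaves, as we do, and give sufficient conditions for extremality.

## 2 Preliminaries

Throughout, $K=(K,+,0)$ is a non-trivial commutative monoid that is *positive*: a sum is $0$ only if its summands are. It is *weakly cancellative* if $a+b=a$ implies $b=0$. This holds for $\mathbb N$ and $\mathbb R_{\ge0}$, but not for the Boolean monoid $\mathbb B$. For a map $f\colon X\to Y$ of finite sets and $\mu\colon X\to K$, the *marginal* $f_*\mu\colon Y\to K$ is given by $f_*\mu(y)=\sum_{f(x)=y}\mu(x)$.

We use the terminology of Barlag et al. (2025). A *context set* $\mathcal C$ is a non-empty, finite, downward closed family of finite sets of variables. We specify it by its maximal members. A *contextual family* $\mathcal R$ over $\mathcal C$ consists of a finite relation $\mathcal R_C$ on each $C\in\mathcal C$ such that $\mathcal R_C{\upharpoonright}D=\mathcal R_D$ whenever $D\subseteq C$. By downward closure, this is the same as pairwise consistency. We disregard the family of empty relations. Families are given as explicit lists, and reductions use logarithmic space.

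Our inductions need a more general object.

**Definition 2 (Diagram).** A *diagram* $F$ over a finite poset $P$ assigns a non-empty finite set $F(C)$ to each $C\in P$, and a surjection $F(C)\to F(D)$, written $v\mapsto v{\upharpoonright}D$, to each pair $D\le C$. These *restrictions* must compose, and must be the identity when $D=C$.

A *$K$-weighting* of $F$ is a family of maps $w_C\colon F(C)\to K$ such that $w_D$ is the marginal of $w_C$ whenever $D\le C$. It is *full* if it never takes the value $0$. We call $F$ *$K$-realisable* if it has a full $K$-weighting.

A contextual family is a diagram over $(\mathcal C,\subseteq)$. It is $K$-realisable in this sense exactly when it is the support of a locally consistent family of $K$-relations.

A *walk* in $P$ is a sequence $\gamma=(C_0,\dots,C_n)$ in which consecutive elements are comparable or equal. It is *closed* if $C_n=C_0$. Connectedness of posets refers to walks. Each step relates $F(C_i)$ to $F(C_{i+1})$ by a restriction map or its converse. Composing the steps gives a relation $R_\gamma\subseteq F(C_0)\times F(C_n)$, both of whose projections are onto. A digraph is *edge-cyclic* if each edge lies on a directed cycle, where loops count as cycles.

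**Definition 3 (Recurrence).** A diagram is *recurrent* if the digraph $R_\gamma$ is edge-cyclic for every closed walk $\gamma$.

For the walk that goes once round a hole, through its contexts and their overlaps, this is the criterion of Barlag et al.

**Lemma 4.** *Let $\gamma=(C_0,\dots,C_n)$ be closed. Then $R_\gamma$ is edge-cyclic if and only if there are maps $w_i\colon F(C_i)\to\mathbb R_{>0}$ with $w_n=w_0$ such that, at each step, the map at the smaller element is the marginal of the other. In particular, the starting point of $\gamma$ is irrelevant, and $\mathbb R_{\ge0}$-realisable diagrams are recurrent.*

*Proof.* We may assume $n\ge1$. Form the digraph with disjoint layers $F(C_0),\dots,F(C_{n-1})$ and the step relations as edges, the last step returning to layer $0$. Every edge lies on a path that runs once round from layer $0$ to layer $0$. Hence this digraph is edge-cyclic exactly when $R_\gamma$ is.

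Circulations are the non-negative combinations of cycles, so a digraph is edge-cyclic exactly when it has a strictly positive circulation. The edges of one step correspond to the members of the layer at the larger element. Positive circulations therefore correspond to sequences $(w_i)$ as stated, with $w_i(v)$ the flow through $v$. ∎

## 3 Realisability over Arbitrary Monoids

A *system* consists of a non-empty finite set of unknowns and finitely many equations. Each side of an equation is a non-empty sum of unknowns, with repetitions written out. The system is *$K$-solvable* if it has a solution in $K\setminus\{0\}$. The marginal conditions of a diagram form a system, which is $K$-solvable exactly when the diagram is $K$-realisable.

We measure both monoids and systems on the scale $1<2<\dots<\omega<\infty$.

**Definition 5 (Depth).** An *absorption chain* of length $h$ is a sequence $a_1,\dots,a_h$ of non-zero elements with $a_i+a_{i+1}=a_i$ for all $i<h$. If $K$ has a non-zero idempotent, put $\operatorname{dp}(K)=\infty$. Otherwise, $\operatorname{dp}(K)\le\omega$ is the supremum of the lengths of absorption chains.

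Depth $1$ is weak cancellativity, and $\operatorname{dp}(\mathbb B)=\infty$. The remaining depths occur as well. Take $0$ together with the pairs $(i,m)$, where $1\le i\le h$ and $m\ge1$. Put $(i,m)+(i,m')=(i,m+m')$, and let $(i,m)$ absorb $(j,m')$ whenever $i<j$. This monoid has depth $h$, and allowing all $i\ge1$ gives depth $\omega$.

**Definition 6 (Height).** One *round of peeling* deletes every unknown that is positive in some non-negative rational solution, together with every equation that contains such an unknown. The *height* $\operatorname{ht}(E)$ of a system $E$ is the number of rounds needed to delete all unknowns. It is $\infty$ if the process gets stuck. The height of a diagram is the height of its system.

For instance, the system $x_i+x_{i+1}=x_i$, $1\le i<h$, loses one unknown per round and has height $h$. The system $x+x=x$ has height $\infty$.

**Theorem 7.** *A system $E$ is $K$-solvable if and only if $\operatorname{ht}(E)\le\operatorname{dp}(K)$.*

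The proof is in the appendix. It turns the linear programming dual of each round into one link of an absorption chain.

**Corollary 8.** *For every fixed $K$, the $K$-realisability of diagrams is decidable in polynomial time. An $\mathbb R_{\ge0}$-realisable diagram is $K$-realisable, and the converse holds if $K$ is weakly cancellative.*

*Proof.* A round of peeling takes one linear program per unknown. The other claims follow from $\operatorname{dp}(\mathbb R_{\ge0})=1$. ∎

## 4 A Trichotomy for Context Sets

### 4.1 The Loop Number

The *order complex* of a finite poset $P$ has the chains of $P$ as its simplices. Let $b(P)$ be its first Betti number, that is, the dimension of its first rational homology group. An *up-set* is an upward closed subset.

**Definition 9 (Loop number).** Put
$$\beta(P)=\max\{\,b(U)\mid U\text{ is a connected up-set of }P\,\}.$$
We call $P$ *tame* if $\beta(P)\le1$, and *wild* otherwise.

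**Theorem 10.** *Fix a context set $\mathcal C$.*

1. *We have $\beta(\mathcal C)=0$ if and only if $\mathcal C$ is an acyclic hypergraph. In this case every contextual family over $\mathcal C$ is $K$-realisable, for every $K$.*
2. *Let $\beta(\mathcal C)=1$ and let $K$ be weakly cancellative. A contextual family over $\mathcal C$ is $K$-realisable if and only if it is recurrent. It suffices to test finitely many closed walks, which depend only on $\mathcal C$. The problem is NL-complete.*
3. *Let $\beta(\mathcal C)\ge2$. From any system $E$ one can compute, in logarithmic space, a contextual family over $\mathcal C$ that is $K$-realisable for exactly those $K$ for which $E$ is $K$-solvable. If $K$ has no non-zero idempotent, then $K$-realisability over $\mathcal C$ is P-complete, and some recurrent family over $\mathcal C$ is not $K$-realisable.*

The rest of this section develops the two sides of the theorem, and the appendix assembles them. We begin with some examples.

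**Lemma 11.** *For a set $W$ of variables, let $\mathcal C_W=\{C\in\mathcal C\mid C\subseteq W\}$. Then $\beta(\mathcal C_W)\le\beta(\mathcal C)$.*

*Proof.* Let $U_0$ be a connected up-set of $\mathcal C_W$. Then $U=\{C\in\mathcal C\mid C\cap W\in U_0\}$ is a connected up-set of $\mathcal C$. The monotone map $C\mapsto C\cap W$ retracts $U$ onto $U_0$, so $b(U)\ge b(U_0)$. ∎

**Example 12.** Call $\mathcal C$ *binary* if its contexts have at most two variables, so that it is a graph. An up-set containing $\emptyset$ is a cone, and every other up-set is a subgraph of the subdivided graph. Thus $\beta(\mathcal C)$ is the largest number of independent cycles in a component.

In a *Bell scenario*, each party owns a set of variables, its settings, and a context contains at most one setting per party. Two parties with two settings each give a $4$-cycle, which is tame. Two and three settings give the wild graph $K_{2,3}$. For three parties with two settings each, the contexts of size at least two form a subdivided cube graph, with $b=5$. By Lemma 11, all larger Bell scenarios are wild too.

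Finally, consider $\mathcal C=\{abz,\,bcz,\,caz,\,ad,\,dz\}$. Replacing each context by the intersection of the maximal contexts above it preserves the homotopy type of every up-set. Apart from $\emptyset$, what remains is:

- the hexagon $abz,\ bz,\ bcz,\ cz,\ caz,\ az$;
- the element $z$ below the whole hexagon, and the element $a$ below its arc $caz,\ az,\ abz$;
- the path $a,\ ad,\ d,\ dz,\ z$.

An up-set without $z$ can contain only the loop of the hexagon. In an up-set with $z$ the hexagon is coned off, and only the loop through $d$ can remain. So $\beta(\mathcal C)=1$, although $\mathcal C$ has two cycles that share the context $az$.

### 4.2 Splitting a Context

Both sides of Theorem 10 rest on one operation. Let $\sigma$ be a minimal element of a connected poset $P\ne\{\sigma\}$, and let $L_1,\dots,L_k$ be the components of $\{C\mid C>\sigma\}$. The poset $P^\sigma$ is obtained by replacing $\sigma$ with minimal elements $\sigma_1,\dots,\sigma_k$, called *ports*, where $\sigma_i$ lies below exactly the members of $L_i$. Every component of $P^\sigma$ contains a port.

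Merging the ports maps $P^\sigma$ onto $P$. A diagram over $P$ pulls back to $P^\sigma$, and recurrence is inherited.

**Lemma 13.** *In this situation the following hold.*

1. *If $k=1$, then $P-\sigma$ is connected and $b(P-\sigma)\ge b(P)$. For any diagram over $P$, every weighting over $P-\sigma$ extends uniquely to $P$, and full weightings stay full.*
2. *Let $Q$ be an up-set of $P^\sigma$ that contains all ports and has $c$ components, each containing a port. Its image $\bar Q$ is a connected up-set of $P$, and $b(\bar Q)=b(Q)+k-c$.*
3. *Every non-empty up-set $Q$ of $P^\sigma$ satisfies $\beta(Q)\le\beta(P)$.*

*Proof.* (1) The order complex of $P$ arises from that of $P-\sigma$ by attaching a cone over a connected subcomplex. This joins no components and is onto on first homology. Define $w_\sigma$ as the marginal of $w_C$ for any $C\in L_1$. Comparable choices of $C$ give the same result, and $L_1$ is connected.

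(2) The order complex of $\bar Q$ arises by $k-1$ identifications of vertices. Of these, $c-1$ join components, and each of the others adds one independent loop.

(3) Delete the ports of a connected up-set one at a time, using (1). The result is a connected up-set of $P$ whose Betti number is at least as large. ∎

### 4.3 Tame Context Sets

**Proposition 14.** *Every recurrent diagram over a connected tame poset $P$ is $\mathbb R_{\ge0}$-realisable. Recurrence is needed only for a finite set of closed walks that depends on $P$ alone. This set is empty if $\beta(P)=0$.*

We outline the idea and give the full proof in the appendix. If no connected up-set through an element has a loop, then any distribution at that element can be propagated to the whole poset by a Markov kernel. When splitting $\sigma$ opens a loop, a Mayer–Vietoris argument shows that one of the two ends has this property. Propagating from that end to the other defines a Markov chain on $F(\sigma)$. Recurrence excludes transient states, so the chain has a strictly positive stationary distribution, which closes the loop again.

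### 4.4 Wild Context Sets

In a contextual family, an assignment is determined by its values on single variables. A diagram has no such constraint. Additive secret sharing shows that this makes no difference to realisability.

**Lemma 15.** *Fix $\mathcal C$. From a diagram $F$ over $\mathcal C$ with $|F(\emptyset)|=1$ one can compute, in logarithmic space, a contextual family $\mathcal R$ over $\mathcal C$ that is $K$-realisable for the same monoids $K$ as $F$. If $F$ is recurrent, then so is $\mathcal R$.*

*Proof.* Let $N=\max_C|F(C)|$, and regard each $F(T)$ as a subset of $\mathbb Z_N$. A value of the variable $x$ is a vector of *shares* $r_{x,T}\in\mathbb Z_N$, one for each context $T\ni x$. An assignment $s$ on $C$ belongs to $\mathcal R_C$ if there is $v\in F(C)$ such that
$$\sum_{x\in T}r_{x,T}=v{\upharpoonright}T\qquad\text{for all non-empty }T\subseteq C.$$
This $v$ is unique, and we denote it by $\pi(s)$. The map $\pi$ commutes with restrictions.

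Let $D\subseteq C$, let $s'\in\mathcal R_D$, and let $v\in F(C)$ restrict to $\pi(s')$. We count the extensions $s\in\mathcal R_C$ of $s'$ with $\pi(s)=v$. The equations for $T\subseteq D$ already hold. Every other $T\subseteq C$ prescribes the sum of its $|T\setminus D|\ge1$ new shares. New shares for $T\not\subseteq C$ are unconstrained. Hence the count is a number $e(C,D)\ge1$ that does not depend on $s'$ or $v$. In particular, $\mathcal R$ is a contextual family. Writing $n_C=e(C,\emptyset)$, we have $n_C=e(C,D)\,n_D$.

Taking marginals along $\pi$ turns a full weighting of $\mathcal R$ into one of $F$. Conversely, let $w$ be a full weighting of $F$, and let $n$ be a common multiple of the $n_C$. Put
$$w'_C(s)=(n/n_C)\,w_C(\pi(s)).$$
These values are non-zero by positivity. The marginal of $w'_C$ at $s'$ is
$$e(C,D)\,(n/n_C)\,w_D(\pi(s'))=w'_D(s').$$
The same formula transfers the maps $w_i$ of Lemma 4, so recurrence is preserved. For fixed $\mathcal C$, an assignment consists of a constant number of residues, which gives the space bound. ∎

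It therefore suffices to construct diagrams. Let $U$ be a connected up-set of $\mathcal C$ with $b(U)\ge1$. Then $\emptyset\notin U$, since otherwise $U$ would be a cone. Let $\sigma$ be minimal in $U$. Let $U_1,\dots,U_c$ be the components of $U^\sigma$, and let $k_j$ be the number of ports in $U_j$. Lemma 13(2) gives
$$b(U)=\sum_j\bigl(b(U_j)+k_j-1\bigr).\tag{1}$$
Call $d_j=\min\{b(U_j),1\}+k_j-1$ the *capacity* of $U_j$.

**Lemma 16.** *If $\beta(\mathcal C)\ge1$, then $U$ and $\sigma$ can be chosen with some $k_j\ge2$. If $\beta(\mathcal C)\ge2$, they can be chosen with $\sum_jd_j\ge2$.*

*Proof.* For $m\in\{1,2\}$, take an inclusion-minimal connected up-set $U$ with $b(U)\ge m$, and any minimal $\sigma\in U$. Deleting the ports from $U_j$ leaves a smaller connected up-set of $\mathcal C$. By Lemma 13(1) and minimality, $b(U_j)\le m-1$. Both claims now follow from (1). ∎

**Lemma 17.** *Let $Y,X_1,\dots,X_c$ be non-empty finite sets. Let $p_j$ be a permutation of $X_j$, equal to the identity if $b(U_j)=0$. For each port $\sigma_i\in U_j$, let $f_i\colon X_j\to Y$ be a surjection. There is a diagram $G$ over $\mathcal C$ with $|G(\emptyset)|=1$ whose $K$-weightings correspond bijectively to the tuples of maps $\nu\colon Y\to K$ and $\mu_j\colon X_j\to K$ such that*
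$$(p_j)_*\mu_j=\mu_j\qquad\text{and}\qquad(f_i)_*\mu_j=\nu\quad\text{for each port }\sigma_i\in U_j.$$
*A weighting is full exactly when no $\mu_j$ takes the value $0$.*

*Proof.* If $b(U_j)\ge1$, the first integral homology group of $U_j$ maps onto $\mathbb Z$. Represent this map by a cocycle that vanishes on a spanning tree of the comparability graph. This gives integers $\theta(C,D)$, for $D\le C$ in $U_j$, that generate $\mathbb Z$ and satisfy
$$\theta(C,D')=\theta(C,D)+\theta(D,D')\qquad\text{for }D'\le D\le C.$$
If $b(U_j)=0$, put $\theta=0$ on $U_j$. Define a diagram over $U_j$ with the set $X_j$ at every element and with restrictions $p_j^{\theta(C,D)}$. The edges of the tree force a weighting to be the same map $\mu_j$ at every element. The other edges say exactly that $\mu_j$ is invariant under $p_j$.

Let $G$ agree with these diagrams on $U-\sigma$. Put $G(\sigma)=Y$, and let the restriction from $C\in L_i$ to $\sigma$ be the restriction to $\sigma_i$ followed by $f_i$. Let $G(C)$ be a singleton for $C\notin U$. Since $U$ is an up-set and $\sigma$ is minimal in it, $G$ is a diagram.

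By Lemma 13(1), a weighting over $U-\sigma$ extends uniquely to the ports, so it amounts to a choice of invariant maps $\mu_j$. The conditions at $\sigma$ read $(f_i)_*\mu_j=\nu$. Given these, all contexts of $U$ have the same total weight, and the remaining conditions assign this weight to each singleton. The claim on fullness follows from positivity. ∎

Now let $A\subseteq Y\times Y$ be a symmetric relation with no isolated vertex, and let $p$ be a permutation of $Y$. Let $t,t'\colon A\to Y$ be the two projections, and let $r\colon A\to A$ reverse pairs.

**Proposition 18.** *If $\sum_jd_j\ge2$, there is a diagram $G(A,p)$ of the form in Lemma 17 with the following properties.*

1. *Each $K$-weighting is determined by maps $\nu\colon Y\to K$ and $\mu\colon A\to K$ with $p_*\nu=\nu$ and $t_*\mu=t'_*\mu=\nu$. Conversely, each such pair with $r_*\mu=\mu$ comes from a weighting. The weighting is full exactly when $\mu$ is nowhere $0$.*
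2. *For every closed walk $\gamma$ in $U$ that starts at $\sigma$, the relation $R_\gamma$ is a product of factors $A$, $p$ and $p^{-1}$.*

*Proof.* Renumber so that $U_1$ has the largest capacity, and take $X_1=A$. If $b(U_1)\ge1$, put $p_1=r$ and give every port of $U_1$ the map $t$. Otherwise $k_1\ge2$, and we give one port the map $t'$ and the others $t$. Either way, $\mu=\mu_1$ satisfies $t_*\mu=t'_*\mu=\nu$.

Next we enforce $p_*\nu=\nu$. If $d_1\ge2$, at least two ports of $U_1$ carry $t$, and we change one of them to $p\circ t$. Otherwise another component, say $U_2$, has positive capacity, and we take $X_2=Y$. If $b(U_2)\ge1$, put $p_2=p$. If not, then $k_2\ge2$, and we give one port of $U_2$ the map $p$. All sets not yet specified are $Y$, and all maps not yet specified are identities. Lemma 17 now gives (1).

For (2), cut $\gamma$ at its visits to $\sigma$. Each non-trivial piece lifts to a walk between ports $\sigma_i,\sigma_{i'}$ of one component $U_j$. Its relation is $\{(f_i(x),f_{i'}(p_j^m(x)))\mid x\in X_j\}$ for some $m$. If $X_j=Y$, this is a power of $p$. If $X_j=A$, it is the identity or $A$, up to a factor $p^{\pm1}$ at either end. ∎

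**Proposition 19.** *Let $\sum_jd_j\ge2$. From a system $E$ one can compute, in logarithmic space, a diagram $G(A,p)$ whose $K$-weightings correspond bijectively to the solutions of $E$ in $K$, for every $K$. Full weightings correspond to solutions in $K\setminus\{0\}$.*

*Proof.* Replace each equation $e$ by two equations, stating that a new unknown $z_e$ equals each side of $e$. Then replace every occurrence of an unknown by a fresh copy, and add one spare copy of every unknown. Let $Y$ be the set of copies, and let $p$ permute the copies of each unknown cyclically. The solutions of $E$ correspond to the $p$-invariant maps $\nu\colon Y\to K$ that satisfy a list of equations
$$\nu(y_0)=\nu(y_1)+\dots+\nu(y_m),\qquad m\ge1,\tag{2}$$
in which no element of $Y$ occurs twice. By positivity, solutions without zeros correspond to maps $\nu$ without zeros.

For each equation (2), put the pairs $(y_0,y_l)$ and $(y_l,y_0)$, $1\le l\le m$, into $A$. Add a loop at each spare copy. Consider the condition $t_*\mu=t'_*\mu=\nu$. At $y_l$ it says $\mu(y_l,y_0)=\mu(y_0,y_l)=\nu(y_l)$. At a spare copy $y$ it says $\mu(y,y)=\nu(y)$. At $y_0$ it then says exactly (2). Thus $\mu$ is symmetric and determined by $\nu$, and Proposition 18(1) applies. The exponents $\theta(C,D)$ depend only on $\mathcal C$, so the construction takes logarithmic space. ∎

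**Proposition 20.** *Let $\sum_jd_j\ge2$. Some diagram $G(A,p)$ is recurrent and has height $\infty$.*

*Proof.* Let $Y=\mathbb Z_7$ and $p(y)=y+1$. Let $A$ be the complete bipartite graph between $S=\{1,2,4\}$ and $Y\setminus S$. In a non-negative real weighting, $\nu$ is a constant $a$. The edges leaving $S$ are the edges entering $Y\setminus S$, so $3a=4a$. Hence the only such weighting is zero, and the height is $\infty$.

For $m\ne0$ in $\mathbb Z_7$, we have $|S\cap(S+m)|=1$. So the translate by $m$ of either side of the bipartition meets both sides, and $A\,p^mA=Y\times Y$. Consider any product
$$R=p^{m_0}A\,p^{m_1}\cdots A\,p^{m_l}.$$
If $l=0$, then $R$ is a permutation. Suppose $l\ge1$. If one of $m_1,\dots,m_{l-1},m_l+m_0$ is non-zero, then $RR=Y\times Y$, so $R$ is strongly connected. Otherwise $R=p^{m_0}A^lp^{-m_0}$ is symmetric. In every case $R$ is edge-cyclic.

By Proposition 18(2) and Lemma 4, this settles all closed walks in $U$ that visit $\sigma$. A closed walk in $U-\sigma$ yields a permutation. A closed walk that visits a context outside $U$ passes through a singleton, so it yields the complete relation. ∎

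## 5 Consequences of Universality

### 5.1 The Hierarchy of Monoids

**Corollary 21.** *Let $\mathcal C$ be wild. For monoids $K$ and $K'$, the following are equivalent.*

1. *$\operatorname{dp}(K)\le\operatorname{dp}(K')$.*
2. *Every $K$-realisable contextual family is $K'$-realisable.*
3. *Every $K$-realisable contextual family over $\mathcal C$ is $K'$-realisable.*

*Hence the realisability classes of monoids form a chain of order type $\omega+2$, with $\mathbb N$ at the bottom and $\mathbb B$ at the top.*

*Proof.* Theorem 7 shows that (1) implies (2), and (2) clearly implies (3). Suppose $\operatorname{dp}(K)>\operatorname{dp}(K')$. Take a system of height $\operatorname{dp}(K')+1$ if $\operatorname{dp}(K')$ is finite, and one of height $\infty$ otherwise. It is $K$-solvable but not $K'$-solvable, and Theorem 10(3) turns it into a family over $\mathcal C$. All depths occur, by the examples in Section 3. ∎

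### 5.2 No-signalling Polytopes

For a finite set $O$ of outcomes, the *no-signalling polytope* of $\mathcal C$ consists of the locally consistent families of probability distributions on the sets $O^C$, $C\in\mathcal C$. For two parties with two settings each, its vertices are known for every $O$ (Barrett et al. 2005). Over any hole, its points decompose into cycles (Barlag et al. 2025). One additional setting removes all restrictions on the shape of its faces.

**Theorem 22.** *Let $\mathcal C$ be binary and wild, for example the Bell scenario with two and three settings. Every rational polytope is affinely isomorphic to a face of the no-signalling polytope of $\mathcal C$, for a sufficiently large outcome set.*

*Proof.* Take a component of the graph with at least two independent cycles. Let $U$ consist of its vertices and edges, and let $\sigma$ be a vertex on a cycle. Then some $k_j\ge2$, and (1) gives $\sum_jd_j\ge2$.

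In the diagrams of Lemma 17, every edge in $U$ has an endpoint other than $\sigma$, and restriction to that endpoint is bijective. The sets outside $U$ are singletons. So these diagrams are already contextual families, and Lemma 15 is not needed.

After translating, adding slack variables and scaling, the given polytope has the form $\{x\ge0\mid Mx=0,\ \sum_ix_i=1\}$ with $M$ an integer matrix. In each equation of $Mx=0$, move the negative terms across and add $x_1$ to both sides. Apply Proposition 19 to the resulting system. Over $\mathbb R_{\ge0}$, its bijection between solutions and weightings is linear.

The total weight of the weighting is $\sum_im_ix_i$, for certain positive integers $m_i$. By adding further spare copies of the $x_i$, we make all $m_i$ equal. The weightings of total weight $1$ then form a scaled copy of the polytope. They are exactly the points of the no-signalling polytope that vanish outside the constructed family, so they form a face. ∎

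## 6 Conclusions and further directions

For bags and distributions, the loop number divides all context sets into three kinds. Realisability is automatic on the acyclic ones, a reachability property on the other tame ones, and as hard as linear programming on the wild ones. In particular, unless $\mathrm{NL}=\mathrm P$, no wild context set admits a characterisation by reachability in digraphs computable in logarithmic space. The monoid enters only through its depth.

**Future work.** Three questions remain open.

- For $\beta(\mathcal C)=1$ and $2\le\operatorname{dp}(K)\le\omega$, we have only the general polynomial-time criterion. What is the exact complexity for each such pair?
- Can tameness be recognised in polynomial time from the list of maximal contexts?
- Does Theorem 22 hold for all wild context sets? Lemma 15 preserves realisability, but it can add dimensions to a face.

## A Full proofs

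### Proof of Theorem 7

Let $I_0$ be the set of all unknowns, and let $I_i$ be the set left after $i$ rounds. Let $E_i$ be the system on $I_{i-1}$ at the start of round $i$. Adding solutions and clearing denominators, we obtain a non-negative integer solution $n^{(i)}$ of $E_i$ whose support is exactly $I_{i-1}\setminus I_i$.

($\Leftarrow$) If $K$ has a non-zero idempotent, assign it to every unknown. Otherwise $h=\operatorname{ht}(E)$ is finite, and there is an absorption chain $a_1,\dots,a_h$. Absorption is transitive, so $a_i+a_l=a_i$ for all $i<l$.

Give an unknown $x$ deleted in round $i$ the non-zero value $n^{(i)}_xa_i$. Consider an equation deleted in round $i$. It contains no unknown from an earlier round, and $n^{(i)}$ satisfies it. So the unknowns of round $i$ contribute the same element $ma_i$, with $m\ge1$, to both sides. All other terms are absorbed, and the equation holds.

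($\Rightarrow$) We may assume that $K$ has no non-zero idempotent. Let $(\alpha_x)$ be a solution in $K\setminus\{0\}$, and put $v_0=\sum_{x\in I_0}\alpha_x$.

Consider a round $i$ with $I_i\ne\emptyset$. Write $E_i$ as $M\mathbf x=0$, each row being a left side minus a right side. Every unknown in $I_i$ vanishes on all non-negative solutions. By Farkas' lemma, some rational combination of the rows is therefore non-negative, and positive at that unknown. Summing these combinations and clearing denominators gives an integer vector $\lambda$ such that $m=\lambda^{\mathsf T}M$ is non-negative and $m_x\ge1$ on $I_i$. Since $m\cdot n^{(i)}=0$, we have $m_x=0$ outside $I_i$.

Now evaluate the equations of $E_i$ at $(\alpha_x)$ and add them in $K$. Take equation $e$ exactly $|\lambda_e|$ times, with its sides exchanged if $\lambda_e<0$. The result is
$$u_i+v_i=u_i,\qquad\text{where }v_i=\sum_{x\in I_i}m_x\alpha_x\ne0$$
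and $u_i$ is a non-negative integer combination of the $\alpha_x$ with $x\in I_{i-1}$. Each of these $\alpha_x$ occurs in $v_{i-1}$. So $u_i$ is a summand of $Nv_{i-1}$ for all large $N$. It follows that $Nv_{i-1}+v_i=Nv_{i-1}$, and hence
$$Nv_{i-1}+Nv_i=Nv_{i-1}.$$

If $I_i=I_{i-1}$, the same argument applies with $v_i$ in place of $v_{i-1}$. It makes $Nv_i$ a non-zero idempotent, which we excluded. Thus $h=\operatorname{ht}(E)$ is finite, and for large $N$ the sequence $Nv_0,\dots,Nv_{h-1}$ is an absorption chain of length $h$. ∎

### Proof of Proposition 14

All weightings in this proof are over $\mathbb R_{\ge0}$. Call $S\in P$ *free* if every connected up-set that contains $S$ has $b=0$. A free element stays free in every up-set that contains it.

A *kernel* for $F$ at $S$ consists of a weighting $w^y$ for each $y\in F(S)$, and a walk $\gamma_T$ from $S$ to $T$ for each $T\in P$, such that

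- $w^y_S$ is the unit mass at $y$;
- the support of $w^y_T$ is $\{v\mid(y,v)\in R_{\gamma_T}\}$.

A kernel *propagates* any $\nu\colon F(S)\to\mathbb R_{\ge0}$ to the weighting $\sum_y\nu(y)w^y$, which equals $\nu$ at $S$. The support of this weighting at $T$ is the image under $R_{\gamma_T}$ of the support of $\nu$. In particular, it is full if $\nu$ is strictly positive. The extension in Lemma 13(1) also applies to kernels: append the new element to $\gamma_C$, for any $C$ above it.

We prove two claims for all connected tame posets $P$ and all recurrent diagrams $F$ over $P$.

**(A)** $F$ has a kernel at every free element.

**(B)** $F$ has a full weighting.

We use induction on $n=|P|$. Both claims are trivial for $n=1$. For $n\ge2$, we first prove (A) for all posets of size $n$, and then (B). Every poset to which we apply the hypothesis is an up-set of $P$ or of some $P^\sigma$. It is tame by Lemma 13(3), and the induced diagram is recurrent.

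**Proof of (A).** Let $S$ be free. There are two cases.

*Case 1: $S$ is the least element of $P$.* For $y\in F(S)$, the sets $F^y(C)=\{v\in F(C)\mid v{\upharpoonright}S=y\}$ form a diagram. Every step of a walk preserves $y$, so $R_\gamma$ is the disjoint union of the corresponding relations for the $F^y$. Hence each $F^y$ is recurrent.

Apply (B) to $F^y$ on each component of $P-S$, and scale the result to total weight $1$. Extend it by zero to $F$, and put the unit mass at $y$ on $S$. These weightings form a kernel, with $\gamma_T=(S,T)$.

*Case 2: $P$ has a minimal element $\sigma\ne S$.* Since $S$ is free, $b(P)=0$. By Lemma 13(2), $P^\sigma$ has $k$ components $P_1,\dots,P_k$, with $\sigma_i\in P_i$. We may assume $S\in P_1$.

For $i\ge2$, the port $\sigma_i$ is free in $P_i$. Indeed, let $Q_i$ be a connected up-set of $P_i$ that contains $\sigma_i$. By Lemma 13(2), the image of $Q_i\cup\bigcup_{j\ne i}P_j$ is a connected up-set of $P$ with Betti number at least $b(Q_i)$. It contains $S$, so $b(Q_i)=0$. Also $|P_i|<n$, because $P_i$ misses $L_1$. By induction there is a kernel at $\sigma_i$ over $P_i$.

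The poset $P_1-\sigma_1$ is a smaller connected up-set of $P$. By induction it has a kernel $(w^y)$ at $S$, which we extend to $\sigma_1$. For each $y$, propagate $w^y_{\sigma_1}$ over every $P_i$ with $i\ge2$. The results agree at all ports, so they define a weighting over $P$. Concatenating the walks gives the required supports.

**Proof of (B).** Let $\sigma$ be any minimal element, and let $P^\sigma$ have $c$ components. By tameness and Lemma 13(2), every up-set $Q$ as in that statement, with $c(Q)$ components, satisfies
$$b(Q)+k-c(Q)\le1.\tag{3}$$
Taking $Q=P^\sigma$ shows that $c=k$ or $c=k-1$.

*Case 1: $c=k$.* Write the components as $P_i\ni\sigma_i$. At most one port fails to be free in its component. Otherwise we could replace two components by connected up-sets through their ports, each with $b\ge1$, and violate (3). So assume that $\sigma_2,\dots,\sigma_k$ are free.

By induction, $P_1-\sigma_1$ has a full weighting, which extends to $\sigma_1$. Using (A), propagate its value at $\sigma_1$ over the other components. This gives a full weighting over $P$.

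*Case 2: $c=k-1$.* We may assume that one component $P_1$ contains $\sigma_1$ and $\sigma_2$, and that the others are $P_i\ni\sigma_i$ for $3\le i\le k$. By (3), each $\sigma_i$ with $i\ge3$ is free in $P_i$.

We claim that $\sigma_1$ or $\sigma_2$ is free in $P_1$. Suppose not. Choose connected up-sets $Q_1\ni\sigma_1$ and $Q_2\ni\sigma_2$ of $P_1$ with $b(Q_1),b(Q_2)\ge1$, and put
$$Q=Q_1\cup Q_2\cup P_3\cup\dots\cup P_k.$$

Suppose first that $Q_1$ and $Q_2$ are disjoint. As they are up-sets, no element of one is comparable to an element of the other. Then $c(Q)=k$ and $b(Q)\ge2$, contrary to (3).

So they intersect. Then $c(Q)=k-1$, and (3) gives $b(Q_1\cup Q_2)=0$. Every chain in $Q_1\cup Q_2$ lies in whichever $Q_i$ contains its least element. We therefore have the exact Mayer–Vietoris sequence, with rational coefficients,
$$H_1(Q_1\cap Q_2)\to H_1(Q_1)\oplus H_1(Q_2)\to H_1(Q_1\cup Q_2)\to\tilde H_0(Q_1\cap Q_2)\to0.$$
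Its third term vanishes. Hence $Q_1\cap Q_2$ is connected and $b(Q_1\cap Q_2)\ge2$. This contradicts Lemma 13(3) and proves the claim.

Say that $\sigma_1$ is free in $P_1$. The connected poset $P_1-\sigma_2$ has at most $n$ elements, so by (A) it has a kernel $(w^y)$ at $\sigma_1$. Extend this kernel to $\sigma_2$, and define a matrix on $F(\sigma)$ by
$$M(y,y')=w^y_{\sigma_2}(y').$$
Since $P_1$ is connected, each $w^y$ has total weight $1$ at every element. So $M$ is stochastic. Its support is $R_\gamma$ for a walk $\gamma$ from $\sigma_1$ to $\sigma_2$, and the image of $\gamma$ in $P$ is closed. By recurrence, this support is edge-cyclic. Thus $M$ is a direct sum of irreducible stochastic matrices, and it has a strictly positive stationary vector $\nu$.

Propagating $\nu$ from $\sigma_1$ gives a full weighting over $P_1$ that equals $\nu$ at both $\sigma_1$ and $\sigma_2$. Propagate $\nu$ over $P_3,\dots,P_k$ as well. All ports agree, so we obtain a full weighting over $P$. This completes the induction.

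Finally, the minimal elements, case distinctions and walks above can all be chosen from the poset alone. Recurrence is used only in Case 2 of (B), for one closed walk each time, and the condition for that walk is inherited from the original diagram. So finitely many closed walks of $P$ suffice. That case requires a poset with $b=1$, so by Lemma 13(3) it never arises if $\beta(P)=0$. ∎

### Proof of Theorem 10

**A reduction for $\beta(\mathcal C)\ge1$.** By Lemma 16, choose $U$ and $\sigma$ such that $U_1$ has at least two ports. Let $H$ be a digraph with a loop at every vertex. In Lemma 17, let $Y$ be its vertex set and $X_1$ its edge set. Give one port of $U_1$ the head map and the others the tail map. Use $Y$ for all other sets and identities for all other maps.

The real weightings of this diagram are the circulations of $H$. Lemma 15 thus yields a family over $\mathcal C$ that is $\mathbb R_{\ge0}$-realisable exactly when $H$ is edge-cyclic.

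The latter problem is NL-hard. To decide whether $u$ reaches $v$ in a digraph, add all loops, an edge from every vertex to $u$, and an edge from $v$ to every vertex. The result is weakly connected, so it is edge-cyclic exactly when it is strongly connected. This holds exactly when $u$ reaches $v$ in the original digraph.

**Part 1.** If $\beta(\mathcal C)=0$, every family is $K$-realisable by Proposition 14 and Corollary 8.

For the equivalence we use two results of Beeri et al. (1983). First, over an acyclic hypergraph every locally consistent family consists of the projections of one relation. Second, a hypergraph is acyclic exactly when the graph joining variables that share a context is chordal and each of its cliques lies in a context.

If $\mathcal C$ is acyclic, counting the tuples of the global relation realises every family. The reduction above then shows that $\beta(\mathcal C)=0$.

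If $\mathcal C$ is not acyclic, there is a set $W$ that is either a chordless cycle of length at least four or a minimal clique outside $\mathcal C$. In the first case $\beta(\mathcal C_W)=1$. In the second, $|W|\ge3$, and the subsets of $W$ of sizes $|W|-1$ and $|W|-2$ form an up-set of $\mathcal C_W$. Its order complex is a subdivided complete graph on $|W|$ vertices, so $\beta(\mathcal C_W)\ge1$. In both cases Lemma 11 gives $\beta(\mathcal C)\ge1$.

**Part 2.** By Corollary 8 we may take $K=\mathbb R_{\ge0}$. Lemma 4 and Proposition 14 give the criterion and the finite set of walks. For each of these walks, it suffices to guess a return path for every edge of the layered digraph in the proof of Lemma 4. So the problem is in NL, and the reduction above gives hardness.

**Part 3.** Lemma 16, Proposition 19 and Lemma 15 give the encoding of systems. Now let $K$ have no non-zero idempotent. Proposition 20, Theorem 7 and Lemma 15 give a recurrent family that is not $K$-realisable. Membership in P is Corollary 8.

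For hardness, we reduce from the feasibility of $Bx\le g$, $x\ge0$, with integer data, which is P-hard (Dobkin, Lipton, and Reiss 1979). A solvable linear program has an optimal solution of polynomial bit size (Schrijver 1986, Chapter 10). Apply this to the program
$$\min\{\varepsilon\ge0\mid Bx\le g+\varepsilon\mathbf 1,\ x\ge0\}.$$
We obtain a number $q$, a fixed polynomial in the input size, with two properties. If the instance is feasible, it has a solution with $\sum_ix_i<2^q$. If it is infeasible, then so is $Bx\le g+2^{-q}\mathbf 1$, $x\ge0$.

Consider the homogeneous equations
$$2^qBx+s=(2^qg+\mathbf 1)\,z,\qquad\sum_ix_i+u=2^qz$$
in the unknowns $x,s,u,z$. For a feasible instance, take $z=1$ and increase the coordinates of such a solution $x$ slightly. This gives a strictly positive solution. For an infeasible instance, every non-negative solution has $z=0$, and is therefore zero.

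Move the negative terms across, and add $z$ to both sides of each equation. Express the coefficients in binary, using auxiliary unknowns defined by doubling equations $y'=y+y$. This produces, in logarithmic space, a system of height $1$ if the instance is feasible and of height $\infty$ otherwise. By Theorem 7, it is $K$-solvable exactly when the instance is feasible. Encoding it over $\mathcal C$ completes the reduction. ∎
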